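# Smooth Convex Optimization on Transport Polytopes below Parallel Depth 1/ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a parallel algorithm that minimizes a smooth convex function over the $m\times n$ couplings with prescribed marginals. When the gradient and smoothness bounds are of order one, it reaches accuracy $\varepsilon$ with $\tilde O(\varepsilon^{-1/2})$ gradient evaluations, as accelerated mirror descent does with exact projections. The rest of the computation has depth $\tilde O(\varepsilon^{-7/8})$ and work $\tilde O(mn\,\varepsilon^{-7/4})$. To our knowledge, earlier bounds with work nearly linear in $mn$ and depth polylogarithmic in $mn$ all have depth at least $1/\varepsilon$, even for linear objectives.

## 1 Introduction

Many estimation and matching problems ask for the minimum of a convex function on a transport polytope. Mirror descent on this set solves an entropic transport problem at every iteration. Ballu and Berthet (2023) showed that one row or column normalization can replace this inner problem. Their algorithm, Mirror Sinkhorn, takes $\tilde O(\varepsilon^{-2})$ steps of logarithmic depth. They asked how it relates to annealing, and whether more effort on the marginals between two gradients is useful. We study the question behind both: how much sequential computation do the marginal constraints force?

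For linear objectives, Sinkhorn's algorithm needs $\tilde O(\varepsilon^{-2})$ iterations (Altschuler et al., 2017; Dvurechensky et al., 2018), and Chizat (2024) analyzes its annealed form. The best dimension-free depth we know of is $\tilde O(1/\varepsilon)$ (Blanchet et al., 2018; Jambulapati et al., 2019). Interior point methods reach high accuracy, in depth $\tilde O(\sqrt{m+n})$ (van den Brand et al., 2025).

The value $1/\varepsilon$ is a natural barrier. Mass may have to be rerouted along paths of that length, and a normalization carries information across one edge. Nonlinear objectives add a second obstacle. An accelerated method makes $\varepsilon^{-1/2}$ successive projections, so even a projection of depth $\varepsilon^{-1/2}$ would give $1/\varepsilon$ overall.

We pass the barrier by amortizing over all the projections. The algorithm follows a single annealing path, on which the total squared movement is small. Entries that would change too quickly are clipped, which makes each step accessible to a Laplacian solver. The main difficulty is that an entry with negligible current mass may be essential to the optimal coupling. We control such entries with a convex regularizer that rewards connectivity.

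Several ingredients come from earlier work. Modifying a few edges to lengthen path-following steps goes back to Mądry (2013), Cohen et al. (2017a) and Liu and Sidford (2020), whose iteration counts are polynomial in the size of the graph. Cohen et al. (2017b) use box-constrained Laplacian steps for matrix scaling. Our regularizer is built from the sandwiched Rényi divergence (Müller-Lennert et al., 2013) and is evaluated by sketching, as in Spielman and Srivastava (2011). The outer loop is a form of acceleration through optimistic online learning (Wang and Abernethy, 2018; Cutkosky, 2019).

**Our contributions.**

- We construct a regularizer under which the current weights control the mass that any coupling puts on clipped entries (Proposition 2.1).
- We prove a regret bound for tracking slowly varying transport costs (Theorem 3.1).
- We deduce that smooth convex objectives can be minimized in depth polynomially below $1/\varepsilon$, with the accelerated number of gradients (Theorem 3.2).

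**Notations.** The map $Ax=(x1_n,x^\top1_m)$ returns the marginals of a matrix, so $(A^\top y)_{ij}=y_i+y_j$ for a row $i$ and a column $j$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, as are all operations on $m\times n$ matrices. We write $x\{\cdots\}$ for the mass of $x$ on a set of entries, and $\Delta u_t=u_{t+1}-u_t$.

The integer $\ell$ exceeds a large absolute constant and satisfies $mn\le e^\ell$. The letter $C$ denotes absolute constants and $K$ denotes quantities $C\ell^C$. Both may change from line to line. The notation $\tilde O$ hides polylogarithmic factors in the dimensions and the relative accuracy. We fix
$$r=15\ell,\qquad \alpha=2r+1,\qquad P=100\alpha,\qquad \tau=\alpha^{-4}.$$

## 2 Problem and methods

Let $\mu,\nu$ be probability vectors, $b=(\mu,\nu)$, and $\mathcal T=\{\gamma\ge0:A\gamma=b\}$. We minimize over $\mathcal T$ a convex function $f:\mathbb R^{m\times n}\to\mathbb R$ satisfying
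$$\|\nabla f(\gamma)\|_\infty\le B\ \text{ on }\mathcal T,\qquad \|\nabla f(x)-\nabla f(x')\|_\infty\le L\|x-x'\|_1\ \text{ for all }x,x'. \tag{1}$$
We count operations on real numbers, including elementary functions. Work is their total number, and depth is the length of the longest chain of dependent operations.

Let $p\in\mathbb R^{m+n}$ equal $1/m$ on rows and $1/n$ on columns. We may assume $b\le2p$. To arrange this, split row $i$ into $\lceil m\mu_i\rceil$ equal parts, do the same for the columns, and compose $f$ with the map that merges the parts. This at most doubles $m$ and $n$, and preserves (1).

### 2.1 A regularizer that rewards connectivity

For $w\in\mathbb R^{m\times n}$ and a positive vector $a\in\mathbb R^{m+n}$, define
$$W(w)=\operatorname{Diag}(p+2Aw)+\begin{pmatrix}0&w\\ w^\top&0\end{pmatrix},\qquad Y(a)=\operatorname{Diag}(a)^{-r/\alpha}\,W(w)\operatorname{Diag}(a)^{-r/\alpha}.$$
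On the set where $W(w)\succeq0$, which contains every $w\ge0$, let
$$\Phi_w(a)=\operatorname{tr}Y(a)^\alpha+(\alpha-1)\|a\|_1,\qquad F(w)=\inf_{a>0}\Phi_w(a)-\alpha\,1^\top W(w)1.$$

A *minorant* is an affine function $\underline F\le F$ with gradient $-\Lambda$, where $0\le\Lambda\le6\alpha$. We call $\Lambda$ its *bonus* and $F(w)-\underline F(w)$ its *gap* at $w$.

**Proposition 2.1.** Every $w\ge0$ admits a minorant with zero gap, whose bonus we denote by $\Lambda(w)$. Moreover,
$$-(2+6\|w\|_1)\log(m+n)\le F(w)\le0.$$
Suppose that $w>0$ and $\|w\|_1\le\ell^3$. Let $\underline F$ be any minorant, with bonus $\Lambda$ and gap $V$ at $w$.

**(a)** If $0\le w'\le2w$, then $F(w')-\underline F(w')\le CV+C\alpha^2\sum_e(w'_e-w_e)^2/w_e$.

**(b)** For every $\gamma\in\mathcal T$, $\psi\in\mathbb R^{m+n}$ and $\delta>0$,
$$\gamma\{\Lambda\le\alpha/2,\ |A^\top\psi|>\alpha\delta\}\le CV+C\alpha\,w\{|A^\top\psi|>\delta\}.$$

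**(c)** Let $e^{-\ell}\le\eta\le1$. In depth $K$ and work $Kmn/\eta^2$, with failure probability at most $e^{-10\ell}$, one can compute a matrix with entries in $[0,6\alpha]$ that is entrywise within $\eta$ of the bonus of a minorant with gap at most $\eta^2$ at $w$. For the uniform matrix $w_0=1/(mn)$, the bonus $\Lambda(w_0)$ is a constant at most $9\ell$, computable within $\eta$ at the same cost.

Part (b) is the purpose of the construction. If a potential varies across an entry with small bonus, then it also varies across entries that carry weight. This holds even if the first entry has almost no weight itself.

### 2.2 Tracking a moving cost

The tracking algorithm has three parameters: a rate $h$, a precision $\eta$, and a largest inverse temperature $\bar\beta$. Set
$$\beta_t=(1-h)^{-t},\qquad \kappa=1+h\bar\beta,\qquad \varphi(s)=\frac1{1+e^{s/(300Ph)}},$$
$$\omega(v)=\sum_i\frac{e^{-30\ell}}{10\ell}\big(\cosh(10\ell v_i)-1\big).$$
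The function $\omega$ is a smooth substitute for the constraint $\|v\|_\infty\le3$. The *scales* $\sigma$ are $1,2,4,\dots,\sigma_{\max}$, where $\sigma_{\max}$ is the first power of two above $128P\kappa$.

The algorithm receives costs $c_0=0,c_1,c_2,\dots$ and maintains a dual vector $y_t$, with slack $s_t=c_t-A^\top y_t$. Each scale has an estimated bonus $\hat\Lambda^\sigma_t$ and a cost perturbation $\pi^\sigma_t\ge0$. There is also a reservoir $\rho_t\ge0$. These $m\times n$ matrices determine the iterate $x_t$ through
$$\xi^\sigma_t=\xi_\flat-\hat\Lambda^\sigma_t+\frac{\beta_t(s_t+\pi^\sigma_t)}{\sigma},\qquad w^\sigma_t=\Big(\frac P{\xi^\sigma_t}\Big)^P,\qquad x_t=\sum_\sigma\frac{w^\sigma_t}\sigma+\rho_t\varphi(s_t). \tag{2}$$
Initially $y$, $\pi^\sigma$ and $\rho$ vanish, and each $\hat\Lambda^\sigma_0$ is the constant estimate of $\Lambda(w_0)$. The constant $\xi_\flat\in[P,P+12\ell]$ is chosen so that $w^\sigma_0=w_0$.

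An increment $z$ of an entry $\xi$ is softly clipped to
$$[z]=\frac z{200\kappa}+\Big(1-\frac1{200\kappa}\Big)\max\Big\{-\frac\xi{4P},\ \min\Big\{z,\frac\xi{4P}\Big\}\Big\}.$$

> **Algorithm 1: one tracking step.** Input: the next cost $c_{t+1}$.
>
> 1. At each scale, obtain $\tilde\Lambda^\sigma$ from Proposition 2.1(c) at $w^\sigma_t$. Set $\hat\Lambda^\sigma_{t+1}=(1-\tau)\hat\Lambda^\sigma_t+\tau\tilde\Lambda^\sigma$.
> 2. For a trial vector $v$, let $y=(1-h)y_t+hv$, $s=c_{t+1}-A^\top y$, and
> $$z^\sigma=\xi_\flat-\hat\Lambda^\sigma_{t+1}+\frac{\beta_{t+1}(s+\pi^\sigma_t)}\sigma-\xi^\sigma_t,\qquad \hat w^\sigma=\Big(\frac P{\xi^\sigma_t+[z^\sigma]}\Big)^P,$$
> $$X(v)=\sum_\sigma\frac{\hat w^\sigma}\sigma+\rho_t\varphi(s).$$
> 3. Find $v_t$ such that $\|v_t\|_\infty\le4$ and $\|b-AX(v_t)-\nabla\omega(v_t)\|_1\le h/\bar\beta$.
> 4. With $v=v_t$, set $y_{t+1}=y$ and $\pi^\sigma_{t+1}=\pi^\sigma_t+\sigma([z^\sigma]-z^\sigma)_+/\beta_{t+1}$. Then set
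> $$\rho_{t+1}=\rho_t+\frac1{\varphi(s_{t+1})}\sum_\sigma\frac{\hat w^\sigma-w^\sigma_{t+1}}\sigma.$$

By (2), $\xi^\sigma_{t+1}=\xi^\sigma_t+\max\{z^\sigma,[z^\sigma]\}$ and $x_{t+1}=X(v_t)$. Thus an entry that would grow too quickly has its cost raised, and an entry that would shrink too quickly leaves its excess in the reservoir. Step 3 is carried out with $K\sqrt\kappa$ Laplacian solves (Lemma A.2).

### 2.3 Acceleration

Divide $f$ and $\varepsilon$ by $B$, so that $B=1$, and assume $\varepsilon\le L\le1/\varepsilon$. Let $\vartheta=\ell^{-C_*}$ and $\ell=\lceil C_0\log(2mn/\varepsilon)\rceil$, where first $C_*$ and then $C_0$ are chosen to be large absolute constants. Set
$$\bar\beta=\frac{2\ell^3}\varepsilon,\qquad \theta_0=\frac\vartheta{\sqrt{L\bar\beta}},\qquad J=\Big\lceil\frac{1+\sqrt{\theta_0\bar\beta}}\vartheta\Big\rceil,\qquad h=\frac{\theta_0}J,\qquad \eta=\sqrt{h/J}.$$
Write $\theta=1-(1-h)^J\in[\theta_0/2,\theta_0]$ and $R_k=\beta_{kJ}=(1-\theta)^{-k}$.

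> **Algorithm 2: accelerated tracking.** Start from $\bar x_0=\mu\nu^\top$. For $k=0,1,\dots$, while $R_k<\bar\beta/2$:
>
> 1. Evaluate $g_k=\nabla f(\bar x_k)$. Set $\hat g_k=3g_k-2g_{k-1}$, with $g_{-1}=g_0$.
> 2. For $kJ\le t<(k+1)J$, run Algorithm 1 with $c_{t+1}=(1-h)c_t+h\hat g_k$.
> 3. Let $\hat x_k$ be the average of these iterates $x_{t+1}$, with weights proportional to $\Delta\beta_t$. Set $\bar x_{k+1}=(1-\theta)\bar x_k+\theta\hat x_k$.
>
> Output the rounding of the last $\bar x_k$.

**Rounding.** We use Lemma 7 of Altschuler et al. (2017). In logarithmic depth and $O(mn)$ work, it maps any $x\ge0$ to a point of $\mathcal T$ at $\ell_1$ distance at most $2\|b-Ax\|_1$.

## 3 Theoretical guarantees

All proofs are in the Appendix.

### 3.1 Online setting

The costs given to Algorithm 1 may be chosen adaptively. Define the total mass, the penalized regret, and a measure of the response to the costs:
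$$M_t=\sum_\sigma\|w^\sigma_t\|_1+\|\rho_t\|_1,$$
$$\mathrm{Reg}_T(\gamma)=\sum_{t<T}\Big(\langle x_{t+1}-\gamma,\Delta(\beta c)_t\rangle+2\Delta\beta_t\|b-Ax_{t+1}\|_1\Big),$$
$$Z_T=\frac{\eta^2}h+\Big(-\sum_{t<T}\beta_{t+1}\langle\Delta x_t,\Delta c_t\rangle\Big)_+.$$

**Theorem 3.1.** Let $e^{-\ell}\le h\le\tau$, $h\le\eta\le1$ and $\bar\beta\le e^\ell$. Outside an event of probability $e^{-\ell}$, the following holds for every $T\ge1$ with $\beta_T\le\bar\beta$. If
$$\beta_{t+1}\|\Delta c_t\|_\infty\le\tau\quad\text{and}\quad M_t\le\ell^3\qquad\text{for all }t<T,$$
then each of these steps has depth $K\sqrt\kappa$ and work $Kmn(\sqrt\kappa+\eta^{-2})$. Moreover $M_T\le10\ell^3$, and for all $\gamma\in\mathcal T$,
$$\sum_{t<T}\|\Delta x_t\|_1^2\le KZ_T, \tag{3}$$
$$\mathrm{Reg}_T(\gamma)+M_T/2\le C\ell^2+K\kappa Z_T. \tag{4}$$

The last term of (4) is the whole price of clipping. For Algorithm 2 we verify both hypotheses by induction, and show that $Z_T\le K/J$ over the entire run.

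### 3.2 Smooth convex objectives

**Theorem 3.2.** Let $f$ be convex and satisfy (1), with $\varepsilon\le L\le B^2/\varepsilon$. With probability at least $1-e^{-\ell}$, Algorithm 2 returns $\gamma\in\mathcal T$ with $f(\gamma)\le\min_{\mathcal T}f+\varepsilon$. It evaluates $\tilde O(\sqrt{L/\varepsilon})$ gradients. The rest of the computation has
$$\text{depth}\quad\tilde O\Big(\Big(\frac L\varepsilon\Big)^{1/8}\Big(\frac B\varepsilon\Big)^{3/4}\Big)\qquad\text{and work}\quad\tilde O\Big(mn\Big(\frac L\varepsilon\Big)^{1/4}\Big(\frac B\varepsilon\Big)^{3/2}\Big).$$

The condition $L\ge\varepsilon$ is no restriction, since $L$ is only an upper bound. Up to logarithms, the depth is $(B/\varepsilon)(L\varepsilon/B^2)^{1/8}$. It stays below $B/\varepsilon$ until $L=B^2/\varepsilon$, where the accelerated gradient count of Nesterov (2005) itself reaches $B/\varepsilon$. The work never exceeds the order $\tilde O(mnB^2/\varepsilon^2)$ of Mirror Sinkhorn, although that method does not require smoothness.

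### 3.3 Quadratic objectives and optimal transport

Theorem 3.2 covers all convex quadratics, including the registration loss $\|K_X\gamma-\gamma K_Y\|_2^2$ considered by Ballu and Berthet. If the linear term and the Hessian have entries bounded by one, then $B\le2$ and $L\le1$, and the depth is $\tilde O(\varepsilon^{-7/8})$. For optimal transport we may take $L=\varepsilon$, which gives depth $\tilde O((B/\varepsilon)^{3/4})$.

## 4 Concluding remarks

Marginal constraints do not force depth $1/\varepsilon$, even for a nonlinear objective that is queried only at the accelerated rate. This is a complexity result. The logarithmic factors are large, and we make no claim about practical speed.

We have not shown that the exponent $7/8$ is optimal. For $B=L=1$, the algorithm takes $\tilde O(\varepsilon^{-3/4})$ tracking steps, and the remaining factor $\varepsilon^{-1/8}$ comes from Step 3. That step is a convex problem on an undirected network, so any faster parallel solver for it would improve the theorem.

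## References

- Altschuler, J., Weed, J., Rigollet, P. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS, 2017.
- Ballu, M., Berthet, Q. Mirror Sinkhorn: fast online optimization on transport polytopes. ICML, 2023.
- Blanchet, J., Jambulapati, A., Kent, C., Sidford, A. Towards optimal running times for optimal transport. arXiv:1810.07717, 2018.
- van den Brand, J., Gholizadeh, H., Jiang, Y., de Vos, T. Parallel minimum cost flow in near-linear work and square root depth for dense instances. arXiv:2503.13274, 2025.
- Chizat, L. Annealed Sinkhorn for optimal transport: convergence, regularization path and debiasing. arXiv:2408.11620, 2024.
- Cohen, M., Mądry, A., Sankowski, P., Vladu, A. Negative-weight shortest paths and unit capacity minimum cost flow in $\tilde O(m^{10/7}\log W)$ time. SODA, 2017a.
- Cohen, M., Mądry, A., Tsipras, D., Vladu, A. Matrix scaling and balancing via box constrained Newton's method and interior point methods. FOCS, 2017b.
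- Cutkosky, A. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
- Dvurechensky, P., Gasnikov, A., Kroshnin, A. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. ICML, 2018.
- Epstein, H. Remarks on two theorems of E. Lieb. Comm. Math. Phys., 1973.
- Jambulapati, A., Sidford, A., Tian, K. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. NeurIPS, 2019.
- Liu, Y. P., Sidford, A. Faster energy maximization for faster maximum flow. STOC, 2020.
- Mądry, A. Navigating central path with electrical flows: from flows to matchings, and back. FOCS, 2013.
- Müller-Lennert, M., Dupuis, F., Szehr, O., Fehr, S., Tomamichel, M. On quantum Rényi entropies: a new generalization and some properties. J. Math. Phys., 2013.
- Nesterov, Y. Smooth minimization of non-smooth functions. Math. Program., 2005.
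- Peng, R., Spielman, D. An efficient parallel solver for SDD linear systems. STOC, 2014.
- Schmidt, M., Le Roux, N., Bach, F. Convergence rates of inexact proximal-gradient methods for convex optimization. NeurIPS, 2011.
- Spielman, D., Srivastava, N. Graph sparsification by effective resistances. SIAM J. Comput., 2011.
- Wang, J.-K., Abernethy, J. Acceleration through optimistic no-regret dynamics. NeurIPS, 2018.

## Appendix A: Main proofs

### A.1 The regularizer

*Proof of Proposition 2.1.* The indices $i,j,l$ range over all $m+n$ rows and columns. Write $W=W(w)$ and $d=p+2Aw$. For $w\ge0$, diagonal dominance gives $\frac12\operatorname{Diag}(d)\preceq W\preceq\frac32\operatorname{Diag}(d)$.

**Minorants.** For $Y\succeq0$ with positive diagonal, set
$$o_i=(Y^\alpha)_{ii},\qquad G_{ij}=(o_io_j)^{-r/\alpha}(Y^{2r})_{ij}.$$
We claim that $\alpha\langle G,W\rangle\le\Phi_w(a)$ whenever $W\succeq0$ and $a>0$. Let $N(a)=\operatorname{Diag}(a)^{r/\alpha}G\operatorname{Diag}(a)^{r/\alpha}$. Young's trace inequality gives
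$$\alpha\langle G,W\rangle=\alpha\operatorname{tr}\big(Y(a)N(a)\big)\le\operatorname{tr}Y(a)^\alpha+(\alpha-1)\operatorname{tr}N(a)^{\alpha/(2r)}.$$

Epstein's theorem states that $H\mapsto\operatorname{tr}(X^\top H^qX)^{1/q}$ is concave on positive definite matrices for $0<q\le1$. Taking $X=G^{1/2}$ and $q=2r/\alpha$ shows that the last trace is concave in $a$. Its derivative in $\log a_i$ is $(N(a)^{\alpha/(2r)})_{ii}$. At $a=o$ it therefore has value $\|o\|_1$ and gradient $1$. Hence it is at most $\|a\|_1$ everywhere, which proves the claim.

Thus $w\mapsto\alpha\langle G-11^\top,W(w)\rangle$ lies below $F$. Taking $Y=11^\top/(m+n)$ gives $G=(m+n)^{-1/\alpha}11^\top$, and the lower bound on $F$ follows.

If $Y$ has nonnegative entries, then $0\le G_{ij}\le1$, because $G\succeq0$ and $G_{ii}\le1$ by Jensen's inequality. The affine function is then a minorant, with bonus
$$\Lambda_{ij}=2\alpha(3-G_{ii}-G_{jj}-G_{ij}). \tag{5}$$

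**Their gaps.** Let $w\ge0$ and take $Y=Y(a)$. The symmetric nonnegative array $Y_{ij}(Y^{2r})_{ij}$ has row sums $o_i$. Using $e^u\ge1+u$,
$$\alpha\langle G,W\rangle=\alpha\sum_{i,j}Y_{ij}(Y^{2r})_{ij}\Big(\frac{a_ia_j}{o_io_j}\Big)^{r/\alpha}\ge\alpha\|o\|_1+(\alpha-1)\sum_io_i\log\frac{a_i}{o_i}.$$
With $\mathrm{KL}(o,a)=\sum_i\big(o_i\log(o_i/a_i)-o_i+a_i\big)$, this reads
$$\Phi_w(a)-\alpha\langle G,W\rangle\le(\alpha-1)\mathrm{KL}(o,a). \tag{6}$$

As a function of $\log a$, $\Phi_w$ is a sum of exponentials, strictly convex and coercive. Its unique minimizer satisfies $o=a$. By (6), it yields a minorant with zero gap, and this defines $\Lambda(w)$. It follows that on the nonnegative orthant $F$ is convex, nonpositive and $6\alpha$-Lipschitz for $\|\cdot\|_1$.

For (a) and (b), let $a$ be this minimizer. Then
$$a_i=\sum_jW_{ij}G_{ij}\le\tfrac32d_i,\qquad a_i\ge Y_{ii}^\alpha=d_i^\alpha a_i^{1-\alpha}.$$
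Hence $d\le a\le\frac32d$ and $a_i^{1/\alpha}\in[\frac12,2]$. The spectrum of $Y$ lies in $[\frac16,3]$, so
$$0\le(Y^{\alpha-2})_{ij}\le36\sqrt{a_ia_j}. \tag{7}$$

**Proof of (a).** Let $\Gamma\ge0$ be an $m\times n$ matrix with $A\Gamma\le2d$. Both $w$ and any $\gamma\in\mathcal T$ qualify. We first show that for $\|u\|_\infty\le1/\alpha$,
$$F(w+\Gamma u)\le F(w)-\langle\Lambda(w),\Gamma u\rangle+C\alpha^2\langle\Gamma,u^2\rangle. \tag{8}$$
Keep $a$ fixed, and let $H$ be the change in $Y$ caused by $\Gamma u$. Then $\|H\|_{\rm op}\le C/\alpha$, so $Y_s=Y+sH$ has spectrum in $[\frac1{12},4]$ for $s\in[0,1]$.

Put $\phi(s)=\operatorname{tr}(Y_s^{\alpha-2}H^2)$. Expand in an eigenbasis of $Y_s$, and use Cauchy–Schwarz together with $\sum_{k=0}^q\lambda^k\lambda'^{\,q-k}\le\frac{q+1}2(\lambda^q+\lambda'^{\,q})$. This gives
$$\frac{d^2}{ds^2}\operatorname{tr}Y_s^\alpha\le\alpha^2\phi(s),\qquad |\phi'(s)|\le C\alpha\|H\|_{\rm op}\phi(s).$$
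Thus $\phi(s)\le C\phi(0)$. By (7) and Cauchy–Schwarz,
$$\phi(0)\le36\sum_j\Big(\sum_i|H_{ij}|\sqrt{a_i}\Big)^2\le C\sum_j\frac{(A|\Gamma u|)_j^2}{a_j}\le C\langle\Gamma,u^2\rangle.$$
Taylor's formula proves (8).

Now combine (8) with $\underline F\le F$, taking $u=(\Lambda(w)-\Lambda)/(C'\alpha^2)$ for a large constant $C'$. We obtain
$$\langle\Gamma,(\Lambda(w)-\Lambda)^2\rangle\le C\alpha^2V. \tag{9}$$
For $\Gamma=w$, inequality (8) extends to $\|u\|_\infty\le1$. Indeed, by the Lipschitz bound, an entry with $|u_e|>1/\alpha$ adds at most $12\alpha w_e|u_e|\le12\alpha^2w_eu_e^2$. This extension, (9) and Cauchy–Schwarz give (a).

**Proof of (b).** By (9), the entries with $\Lambda\le\alpha/2$ and $\Lambda(w)>\alpha$ have $\gamma$-mass at most $CV$. The other entries with $\Lambda\le\alpha/2$ have $G_{ij}\ge1/2$, by (5).

Change the sign of $\psi$ on the columns, so that $A^\top\psi$ becomes $\psi_i-\psi_j$. The matrix $G$ is the Gram matrix of the vectors $a_i^{-r/\alpha}Y^re_i$, whose norms are at most one. Let
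$$\epsilon_i=a_i^{-2r/\alpha}\sum_{l:\,|\psi_l-\psi_i|>r\delta}(Y^r)_{il}^2.$$
If $|\psi_i-\psi_j|>\alpha\delta$, every $l$ appears in the sum for $\epsilon_i$ or in that for $\epsilon_j$. Then $G_{ij}\le\sqrt{\epsilon_i}+\sqrt{\epsilon_j}$, so $G_{ij}\ge1/2$ forces $\epsilon_i+\epsilon_j\ge1/8$. The $\gamma$-mass of these entries is at most
$$8\sum_ib_i\epsilon_i\le32\sum_{|\psi_l-\psi_i|>r\delta}(Y^r)_{il}^2.$$

The last sum is the total weight of the closed walks of length $2r$ along whose first half $\psi$ changes by more than $r\delta$. One of those $r$ steps changes $\psi$ by more than $\delta$. By cyclic symmetry and (7), the sum is at most
$$r\sum_{|\psi_i-\psi_j|>\delta}Y_{ij}(Y^{\alpha-2})_{ij}\le Cr\sum_{|\psi_i-\psi_j|>\delta}W_{ij}.$$
This proves (b).

**Proof of (c).** Let $\eta'=\eta/K$, with $K$ large enough. We have the explicit sum of squares
$$W=\operatorname{Diag}(p+Aw)+\sum_{\text{rows }i,\ \text{columns }j}w_{ij}(e_i+e_j)(e_i+e_j)^\top.$$
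So for any $a$, both $Y^{2r}$ and $Y^\alpha$ have Gram factors that can be applied to a vector in work $Kmn$ and depth $K$. Apply the Johnson–Lindenstrauss lemma with $C\ell/\eta'^2$ fresh random vectors, in parallel. This gives estimates $\hat o_i\in(1\pm\eta')o_i$, and all entries of $G$ within $C\eta'$.

Start from $a=d$, where $\Phi_w\le e^{C\alpha}$, and iterate $a'=a(\hat o/a)^{1/\alpha}$. Since $o_i\ge d_i^\alpha a_i^{1-\alpha}$, every iterate is at least $d/2$. The arithmetic-geometric mean inequality on each closed walk gives
$$\Phi_w(ae^u)\le\sum_i\big(o_ie^{-(\alpha-1)u_i}+(\alpha-1)a_ie^{u_i}\big).$$
The update minimizes the right side up to a factor $1+C\eta'^2$. Using $t+\alpha-1-\alpha t^{1/\alpha}\ge(\sqrt t-1)^2$, we get
$$\Phi_w(a)-\Phi_w(a')\ge\sum_i(\sqrt{o_i}-\sqrt{a_i})^2-C\eta'^2\Phi_w(a)\ge\frac{\mathrm{KL}(o,a)}{C\alpha}-C\eta'^2\Phi_w(a). \tag{10}$$
The second inequality uses $o_i/a_i\le e^{C\alpha}$, which holds while $\Phi_w\le e^{C\alpha}$.

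By (6) and (10), $\Phi_w-\min\Phi_w$ contracts by a factor $1-1/(C\alpha^2)$, up to an additive term $C\eta'^2\min\Phi_w\le K\eta'^2$. After $C\alpha^3$ iterations it is at most $K\eta'^2$. Then (10) bounds $\mathrm{KL}(o,a)$, and (6) bounds the gap by $\eta^2$. Return the estimate of (5), truncated to $[0,6\alpha]$.

For $w_0$, symmetry makes $\Lambda(w_0)$ constant. Its value is $\langle\Lambda(w_0),w_0\rangle\le F(0)-F(w_0)\le9\ell$. By (9), it is computed within $\eta$ by averaging the entries of an estimate of precision $\eta/K$. ∎

### A.2 One tracking step

In this subsection and the next, we assume the hypotheses of Theorem 3.1. We work on the event that all randomized subroutines succeed. There are $T\le\ell/h$ steps and at most $C\ell$ scales, so a union bound gives the stated probability. Note that $\|y_t\|_\infty\le4$, and therefore $\|A^\top\Delta y_t\|_\infty\le16h$.

Call an entry *clipped at scale $\sigma$* if $|z^\sigma|>\xi^\sigma_t/(4P)$.

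**Lemma A.1.** At every step $t<T$ the following hold.

1. We have $\xi^\sigma_t\ge P-\ell$, and $z^\sigma=\zeta^\sigma-\beta_{t+1}A^\top\Delta y_t/\sigma$ with $|\zeta^\sigma|\le11\tau\xi^\sigma_t$. Also $\hat w^\sigma/w^\sigma_t\in[\frac12,2]$, and $|\hat w^\sigma-w^\sigma_t|$ is within constant factors of $w^\sigma_t\min\{1,P|z^\sigma|/\xi^\sigma_t\}$.
2. An entry clipped at scale $\sigma$ satisfies $\sigma\xi^\sigma_t\le8P\beta_{t+1}|A^\top\Delta y_t|\le128Ph\beta_{t+1}$.
3. We have $\beta_ts_t\ge-K\kappa$. If $\rho$ increases at an entry, then $h\beta_{t+1}\ge1/256$, and $\varphi(s_{t+1})\ge1/4$ at that entry. Consequently $M_{t+1}\le10M_t$.
4. We have $\pi^\sigma_t\le\pi^1_t$ for all $\sigma\ge8$.

*Proof.* 1. The bound on $\xi$ follows from $w\le\ell^3$. The drift is
$$\zeta^\sigma=\frac{\beta_{t+1}\Delta c_t}\sigma+\frac{\Delta\beta_t(s_t+\pi^\sigma_t)}\sigma-\Delta\hat\Lambda^\sigma_t.$$
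Its three terms are bounded by $\tau$, $10h\xi^\sigma_t$ and $6\alpha\tau$. Hence $|z^\sigma|\le11\tau\xi^\sigma_t+16\kappa$ and $|[z^\sigma]|\le\xi^\sigma_t/(2P)$. The claims on $\hat w$ follow. They also hold for any trial vector, at the entries where $|A^\top v|\le8$.

2. This follows from $|\zeta^\sigma|\le\xi^\sigma_t/(8P)$.

3. By item 2, the top scale is never clipped. Thus $\pi^{\sigma_{\max}}=0$, and (2) gives $\beta_ts_t\ge-2P\sigma_{\max}$.

The reservoir increases only at clipped entries. There item 2 gives $h\beta_{t+1}\ge1/256$, so $|\Delta s_t|\le17h$. Also $\beta_ts_t\le\sigma\xi^\sigma_t$, by (2). Hence $s_{t+1}\le300Ph$, and $\varphi(s_{t+1})\ge1/4$.

4. Suppose that $\delta=\pi^1_t-\pi^\sigma_t\ge0$. From the definitions,
$$z^1-\sigma z^\sigma\le\Delta\beta_t\,\delta+12\alpha\tau\sigma,\qquad \frac{\xi^1_t-\sigma\xi^\sigma_t}{4P}\le\beta_t\delta+\frac12-\frac\sigma8.$$
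For $\sigma\ge8$ the right sides sum to at most $\beta_{t+1}\delta$. Since
$$\Delta\pi^\sigma_t=\Big(1-\frac1{200\kappa}\Big)\frac\sigma{\beta_{t+1}}\Big(-z^\sigma-\frac{\xi^\sigma_t}{4P}\Big)_+,$$
we get $\Delta\pi^\sigma_t\le\Delta\pi^1_t+\delta$. The claim follows by induction. ∎

**Lemma A.2.** Step 3 of Algorithm 1 takes depth $K\sqrt\kappa$ and work $Kmn\sqrt\kappa$.

*Proof.* Each $X_e(v)$ is a function of $(A^\top v)_e$ alone. By Lemma A.1(1), on $[-8,8]$ its slope lies in $[\chi_e/(C\kappa),\chi_e]$, for explicit numbers $\chi_e$ with $\sum_e\chi_e\le K\kappa$. Extend it outside that interval with slope $\chi_e$.

The equation $AX(v)+\nabla\omega(v)=b$ is now the optimality condition of a strongly convex function. At a largest coordinate of its solution, $|\partial_i\omega(v)|\le K\kappa(1+\|v\|_\infty)$. This forces $\|v\|_\infty\le7/2$. It therefore suffices to approximate the solution within $e^{-C\ell}$.

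Let $\iota=5\ell e^{-30\ell}$ and $Q=A\operatorname{Diag}(\chi)A^\top+\iota I$. Split off the separable convex term $\tilde\omega=\omega-\frac\iota2\|\cdot\|_2^2$. The remainder is $1$-smooth and $1/(C\kappa)$-strongly convex in the $Q$-norm. The accelerated proximal gradient method reaches accuracy $e^{-C\ell}$ in $O(\ell\sqrt\kappa)$ iterations, and tolerates proximal errors $e^{-C'\ell}$ (Schmidt et al., 2011, Proposition 4).

A proximal step solves $Qv+\lambda\nabla\tilde\omega(v)=g$ at $\lambda=1$, with $\|g\|_\infty\le e^{C\ell}$. After a change of sign of the column variables, $Q$ is a Laplacian plus $\iota I$. The maximum principle gives $\|(Q+D)^{-1}D\|_{\infty\to\infty}\le1$ for every diagonal $D\ge0$. In each coordinate,
$$|\tilde\omega'|\le\tilde\omega''/(5\ell),\qquad |\tilde\omega'''|\le20\ell\,\tilde\omega''.$$
The first inequality gives $\|dv/d\log\lambda\|_\infty\le1/(5\ell)$. A Newton step multiplies the error by $(Q+D)^{-1}(D-D')$, where $D$ and $D'$ contain the tangent and secant slopes of $\lambda\tilde\omega'$. By the second inequality, it divides by four any error of $\ell_\infty$ norm at most $1/(100\ell)$.

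Start from $v=0$ and $\lambda=e^{C\ell}$. Decrease $\log\lambda$ to zero by $1/40$ per Newton step, then take $C\ell$ further steps. Each step solves a symmetric diagonally dominant system with condition number $e^{O(\ell)}$. Peng and Spielman (2014) solve such a system to accuracy $e^{-C\ell}$ in depth $K$ and work $Kmn$. ∎

### A.3 Online setting

*Proof of Theorem 3.1.* The cost of a step and the bound $M_T\le10\ell^3$ follow from Proposition 2.1(c) and the two lemmas. Define the energy of step $t$ by
$$E_t=\sum_\sigma\langle w^\sigma_t-\hat w^\sigma,z^\sigma\rangle+\beta_{t+1}\big\langle\rho_t(\varphi(s_t)-\varphi(s_{t+1})),\Delta s_t\big\rangle.$$
Every entry contributes a nonnegative amount. A clipped entry has $|z^\sigma|\ge1/8$, so it contributes at least $w^\sigma_t/C$. Lemma A.1 and Cauchy–Schwarz give
$$\sum_{\sigma,e}\frac{(\hat w-w_t)^2\xi_t}{Pw_t}+\sum_{\sigma,e}\frac{(\Delta w_t)^2}{w_t}+\sum_\sigma\|\hat w-w_{t+1}\|_1+\|\Delta\rho_t\|_1\le CE_t,\qquad \|\Delta x_t\|_1^2\le KE_t. \tag{11}$$
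For the reservoir part of the last bound, we used that $|\varphi'|\le1/(300Ph)\le\beta_{t+1}$ whenever $\rho_t\ne0$.

**Step 1: the bonuses.** Fix a scale. Let $\underline F_0$ be the zero-gap minorant at $w_0$. Let $\underline F_{t+1}=(1-\tau)\underline F_t+\tau\underline F'_t$, where $\underline F'_t$ is the minorant estimated at step $t$. The bonus $\Lambda_t$ of $\underline F_t$ satisfies $\|\hat\Lambda_t-\Lambda_t\|_\infty\le\eta$.

Let $V_t$ be the gap of $\underline F_t$ at $w_t$, and let $N_t$ be the gap of $\underline F'_t$ at $w_{t+1}$. The affine function $\Delta\underline F_t$ has gradient $-\Delta\Lambda_t$. It is at most $\tau V_t$ at $w_t$, and it equals $\frac\tau{1-\tau}(V_{t+1}-N_t)$ at $w_{t+1}$. Hence
$$\langle\Delta w_t,\Delta\Lambda_t\rangle\le\tau(V_t-V_{t+1})-\tau^2V_{t+1}+2\tau N_t, \tag{12}$$
$$\langle w_{t+1},\Delta\Lambda_t\rangle\le\Delta\underline F_t(0)+2\tau N_t. \tag{13}$$
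From now on $V_t$ and $N_t$ denote sums over the scales. By Proposition 2.1(a) and (11), $N_t\le C\alpha^2E_t+K\eta^2$.

**Step 2: the total energy.** Let $q_t=b-Ax_t$. Expanding $z^\sigma$ gives
$$E_t=-\beta_{t+1}\langle\Delta x_t,\Delta c_t\rangle-\beta_{t+1}\langle\Delta q_t,\Delta y_t\rangle+\sum_\sigma\Big\langle\hat w-w_t,\ \Delta\hat\Lambda_t-\frac{\Delta\beta_t(s_t+\pi_t)}\sigma\Big\rangle. \tag{14}$$
Set $\Psi_t=\sum_{\sigma,e}\xi_tw_t/(P-1)$. Separating the entries with $\xi>2P$ shows that
$$\tfrac12\sum_\sigma\|w^\sigma_t\|_1\le\Psi_t\le3M_t+1.$$

We bound the last sum in (14) in three parts.

- The annealing term is at most $10h\sum|\hat w-w_t|\xi_t\le Kh\sqrt{E_t}$, by (11) and the bound on $\Psi_t$.
- Replacing $\hat\Lambda$ by $\Lambda$ costs at most $K\eta\sqrt{E_t}$.
- Replacing $\hat w$ by $w_{t+1}$ then costs at most $C\alpha\tau E_t$.

Since $\tau\alpha^2$ is small and $h\le\eta$, (12) shows that this sum is at most
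$$E_t/2+K\eta^2+\tau(V_t-V_{t+1})-\tau^2V_{t+1}.$$

For the middle term of (14), let $\tilde q_0=q_0$ and $\tilde q_{t+1}=\nabla\omega(v_t)$. Replacing $q$ by $\tilde q$ changes its sum over $t$ by at most $Ch$, because $\sum_th\beta_{t+1}\le\bar\beta$. Consider the Fenchel gap
$$\mathcal G(q,y)=\omega^*(q)+\omega(y)-\langle q,y\rangle\ge0.$$
Convexity in $q$ gives $\langle\Delta\tilde q_t,v_t-y_t\rangle\ge\mathcal G(\tilde q_{t+1},y_t)-\mathcal G(\tilde q_t,y_t)$. Convexity in $y$, with $\mathcal G(\tilde q_{t+1},v_t)=0$, gives $\mathcal G(\tilde q_{t+1},y_{t+1})\le(1-h)\mathcal G(\tilde q_{t+1},y_t)$. Therefore
$$\beta_{t+1}\langle\Delta\tilde q_t,\Delta y_t\rangle\ge h\beta_{t+2}\,\mathcal G(\tilde q_{t+1},y_{t+1})-h\beta_{t+1}\,\mathcal G(\tilde q_t,y_t).$$
This telescopes, and $\mathcal G(q_0,0)\le4\|q_0\|_1\le C$.

Summing (14), with $V_0=0$ and $T\le\ell/h$, we obtain
$$\sum_{t<T}(E_t+V_t)\le KZ_T. \tag{15}$$
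With (11), this proves (3) and also $\|\rho_T\|_1\le KZ_T$.

**Step 3: the price of clipping.** Fix $\gamma\in\mathcal T$ and a step $t$. Assign each entry clipped at scale $1$ to the scale $\sigma\in[\xi^1_t,2\xi^1_t)$, which exists by Lemma A.1(2). By (2) and Lemma A.1(4),
$$\beta_t(s_t+\pi^\sigma_t)\le\beta_t(s_t+\pi^1_t)\le\xi^1_t\le\sigma.$$
Since $\xi^\sigma_t\ge P-\ell$, equation (2) forces $\hat\Lambda^\sigma_t\le13\ell+1$ at this entry. Hence $\Lambda^\sigma_t\le\alpha/2$ there.

Let $\psi=\beta_{t+1}\Delta y_t/\sigma$ and $\delta=1/(16P\alpha)$. Lemma A.1(2) gives $|A^\top\psi|>\alpha\delta$ at the entry. By Proposition 2.1(b), the entries assigned to $\sigma$ have $\gamma$-mass at most
$$CV_t+C\alpha\,w^\sigma_t\{|A^\top\psi|>\delta\}.$$
In the last set, the entries with $\xi^\sigma_t>2P$ have total weight at most $mn2^{-P}$. The others have $|\zeta^\sigma|\le22\tau P\le\delta/2$, and so $|z^\sigma|\ge\delta/2$. Their total weight is at most $KE_t$.

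At a clipped entry, $\Delta\pi^1_t\le|z^1|/\beta_{t+1}\le32h$. Summing over scales and steps, and using (15),
$$\bar\beta\langle\gamma,\pi^1_T\rangle\le1+K\kappa Z_T. \tag{16}$$

**Step 4: the regret.** Let $S_t=\beta_ts_t$. Since $\Delta(\beta y)_t=\Delta\beta_tv_t$,
$$\langle x_{t+1}-\gamma,\Delta S_t\rangle=\langle x_{t+1}-\gamma,\Delta(\beta c)_t\rangle+\Delta\beta_t\langle q_{t+1},v_t\rangle.$$
Each coordinate of $\nabla\omega(v)$ has the sign of $v_i$, and has size at most $e^{-10\ell}$ when $|v_i|\le2$. Hence $\langle q_{t+1},v_t\rangle\ge2\|q_{t+1}\|_1-C/\bar\beta$. Also $S_T\ge-2P-\bar\beta\pi^1_T$, because $\xi^1_T>0$. With (16),
$$\mathrm{Reg}_T(\gamma)\le\sum_{t<T}\langle x_{t+1},\Delta S_t\rangle+C\ell+K\kappa Z_T. \tag{17}$$

We split $x_{t+1}$ as in (2). The function $\Psi$ is convex in $\xi$, with gradient $-w$. Since $\beta_t\pi^\sigma_t$ is nondecreasing, $\Delta S_t/\sigma\le\Delta\xi^\sigma_t+\Delta\hat\Lambda^\sigma_t$. Thus
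$$\sum_\sigma\langle w^\sigma_{t+1},\Delta S_t/\sigma\rangle\le\Psi_t-\Psi_{t+1}+\sum_\sigma\langle w^\sigma_{t+1},\Delta\hat\Lambda^\sigma_t\rangle.$$
We have $\Psi_0\le C\ell$, and $\underline F_T(0)-\underline F_0(0)\le F(0)-F(w_0)\le9\ell$ at each scale. By summation by parts, replacing $\hat\Lambda$ by $\Lambda$ costs in total at most
$$K\eta+K\eta\sum_{t<T}\sqrt{E_t}\le KZ_T.$$
So (13) and (15) bound the total contribution of the scales by $C\ell^2+KZ_T-\Psi_T$.

For the reservoir, let $r_0=300Ph$ and $\Xi(\beta,S)=\beta r_0\log(1+e^{-S/(\beta r_0)})$. This function is nonnegative and jointly convex, with $\partial_S\Xi=-\varphi(S/\beta)$ and $\partial_\beta\Xi\le r_0$. For each entry and each $t_0<T$, it follows that
$$\sum_{t_0\le t<T}\varphi(s_{t+1})\Delta S_t\le\Xi(\beta_{t_0},S_{t_0})+r_0\bar\beta\le K\kappa,$$
where the last step uses Lemma A.1(3). Multiply by $\Delta\rho_{t_0}\ge0$ and sum over $t_0$ and over entries. The reservoir contributes at most $K\kappa\|\rho_T\|_1\le K\kappa Z_T$.

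Insert both bounds in (17) and use $M_T/2\le\Psi_T+\|\rho_T\|_1$. This proves (4). ∎

### A.4 Smooth convex objectives

*Proof of Theorem 3.2.* We use the normalization $B=1$. The quantities $K$ below do not depend on $C_*$, so $K\vartheta$ can be made as small as needed. The parameters meet the conditions of Theorem 3.1, and
$$\eta^2/h=1/J,\qquad \kappa/J\le2\vartheta,\qquad \theta^2L\bar\beta\le\vartheta^2.$$
There are at most $\ell/\theta$ blocks of $J$ steps.

Let $\gamma^*$ be a minimizer and $g^*=\nabla f(\gamma^*)$. Optimality and rounding imply
$$\langle g^*,x-\gamma^*\rangle+2\|b-Ax\|_1\ge0\qquad\text{for all }x\ge0. \tag{18}$$
Define
$$\mathrm{Err}_k=f(\bar x_k)-f(\gamma^*)+2\|b-A\bar x_k\|_1,\qquad D_k=\langle\Delta g_k,\Delta\bar x_k\rangle,$$
$$\mathcal L_k=R_k\mathrm{Err}_k+\sum_{j<k}R_{j+1}D_j.$$
By (18) and the co-coercivity of smooth convex functions,
$$\|g_k-g^*\|_\infty^2\le2L\,\mathrm{Err}_k,\qquad \|\Delta g_k\|_\infty^2\le LD_k. \tag{19}$$

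We prove by induction on $T$ that $M_T\le\ell^3$ and that, whenever $T=kJ$,
$$\mathcal L_k\le\ell^3\qquad\text{and}\qquad\mathrm{Reg}_T(\gamma^*)\ge\mathcal L_k-3.$$
This holds at $T=0$, where $\mathcal L_0\le2$. Suppose that it holds before time $T$, where $kJ<T\le(k+1)J$.

**Step 1: the costs move slowly.** By (19) and the induction hypothesis,
$$\theta R_j\big(\|g_j-g^*\|_\infty+\|\hat g_j-g^*\|_\infty\big)\le K\vartheta\quad(j\le k),\qquad \theta^2\sum_{j<k}R_j^2\|\Delta g_j\|_\infty^2\le K\vartheta^2. \tag{20}$$
During block $j$, the matrix $U_j=\beta_t(\hat g_j-c_t)$ does not depend on $t$, and $\beta_{t+1}\Delta c_t=\frac h{1-h}U_j$. Moreover,
$$U_j=g^*+R_j(\hat g_j-g^*)-\sum_{i<j}\theta R_{i+1}(\hat g_i-g^*).$$
So $\|U_j\|_\infty\le1+K\vartheta/\theta$, and $\beta_{t+1}\|\Delta c_t\|_\infty\le2h+K\vartheta/J\le\tau$. Theorem 3.1 therefore applies up to time $T$. In particular, $\|x_t\|_1\le10\ell^3$ for $t\le T$.

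**Step 2: an estimate on gradient differences.** Let $k'\le k$ and $\|u\|_1\le K$. For $j<k'$, let $u_j$ be a convex combination of the iterates $x_t$ with $jJ\le t\le\min\{T,(j+2)J\}$. We claim that
$$\Big|\theta\sum_{j<k'}R_j\langle\Delta g_j,u_j-u\rangle-\sum_{j<k'}R_jD_j\Big|\le K\vartheta\big(1+\sqrt{JZ_T}\big). \tag{21}$$
Write $u_j-u=(\hat x_j-\bar x_j)+(u_j-\hat x_j)+(\bar x_j-u)$.

- The first part contributes exactly $\sum_jR_jD_j$.
- By (3), $\sum_j\|u_j-\hat x_j\|_1^2\le KJZ_T$. With (20) and Cauchy–Schwarz, the second part contributes at most $K\vartheta\sqrt{JZ_T}$ in absolute value.
- For the third part, write $\Delta g_j=\Delta(g-g^*)_j$ and sum by parts, using $R_{j+1}(\bar x_{j+1}-u)-R_j(\bar x_j-u)=\theta R_{j+1}(\hat x_j-u)$. By (20), the two boundary terms have size at most $K\vartheta$. There are at most $\ell/\theta$ other terms, each of size at most $K\vartheta\theta$.

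This proves (21).

**Step 3: amortization over the blocks.** Set $\hat g_{-1}=0$ and $U_{-1}=0$. Then $U_j-U_{j-1}=R_j(\hat g_j-\hat g_{j-1})$. Telescoping within each block and summing by parts gives
$$-\sum_{t<T}\beta_{t+1}\langle\Delta x_t,\Delta c_t\rangle=\frac h{1-h}\sum_{j=0}^kR_j\langle\hat g_j-\hat g_{j-1},\,x_{jJ}-x_T\rangle.$$
The term $j=0$ contributes at most $Kh$. For $j\ge1$ we have $\hat g_j-\hat g_{j-1}=3\Delta g_{j-1}-2\Delta g_{j-2}$. Apply (21) twice with $u=x_T$, once with $u_j=x_{(j+1)J}$ and once with $u_j=x_{(j+2)J}$. Since $h/\theta\le2/J$ and $\sum_{j<k}R_jD_j\le\ell^3$, we find $JZ_T\le K+K\sqrt{JZ_T}$. Hence
$$Z_T\le K/J.$$
Since $\kappa/J\le2\vartheta$, inequality (4) becomes
$$\mathrm{Reg}_T(\gamma^*)+M_T/2\le C\ell^2. \tag{22}$$

**Step 4: closing the induction.** We have $\Delta(\beta c)_t=\Delta\beta_t\,\hat g_k$ in the current block. By (18) and (20),
$$\mathrm{Reg}_T(\gamma^*)\ge\mathrm{Reg}_{kJ}(\gamma^*)-K\vartheta\ge-4.$$
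Thus (22) gives $M_T\le\ell^3$.

Now let $T=(k+1)J$. Since $\bar x_0\in\mathcal T$, the triangle inequality gives
$$\mathrm{Reg}_T(\gamma^*)\ge\sum_{j\le k}\theta R_{j+1}\langle g_j+2\Delta g_{j-1},\,\hat x_j-\gamma^*\rangle+2R_{k+1}\|b-A\bar x_{k+1}\|_1.$$
Write $f_j=f(\bar x_j)-f(\gamma^*)$. By convexity,
$$\theta R_{j+1}\langle g_j,\hat x_j-\gamma^*\rangle=R_{j+1}\langle g_j,\Delta\bar x_j\rangle+\Delta R_j\langle g_j,\bar x_j-\gamma^*\rangle\ge R_{j+1}f_{j+1}-R_jf_j-R_{j+1}D_j.$$
By (21) with $u_j=\hat x_{j+1}$ and $u=\gamma^*$, the terms involving $\Delta g$ sum to at least $2\sum_{j<k}R_{j+1}D_j-K\vartheta$. Finally, $R_{k+1}D_k\le K\bar\beta L\theta^2\le K\vartheta^2$ and $f_0\le2$. Altogether,
$$\mathrm{Reg}_T(\gamma^*)\ge\mathcal L_{k+1}-3.$$
Then (22) gives $\mathcal L_{k+1}\le\ell^3$, which completes the induction.

**Step 5: accuracy and cost.** At termination $R_k\ge\ell^3/\varepsilon$, so $\mathrm{Err}_k\le\varepsilon$. The rounded point $\gamma$ satisfies
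$$f(\gamma)\le f(\bar x_k)+\langle\nabla f(\gamma),\gamma-\bar x_k\rangle\le f(\bar x_k)+2\|b-A\bar x_k\|_1\le f(\gamma^*)+\varepsilon.$$

There are $\tilde O(\sqrt{L/\varepsilon})$ blocks, each with one gradient evaluation. Also $J$ and $\kappa$ are $\tilde O((L\varepsilon)^{-1/4})$, and $\eta^{-2}=J^2/\theta_0=\tilde O(1/\varepsilon)$. The total number of tracking steps is therefore $\tilde O(L^{1/4}\varepsilon^{-3/4})$. Each has depth $\tilde O((L\varepsilon)^{-1/8})$ and work $\tilde O(mn/\varepsilon)$. Multiplying and restoring $B$ gives the stated bounds. ∎
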